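# Feasible chaos in the duopoly model of Kopel: Sharp thresholds under slow adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best responses in Kopel's duopoly are nonnegative only while the state stays in the unit square. We ask when chaos, in the sense of positive topological entropy, is compatible with this requirement. The firms have a common adjustment speed $\rho\in(0,1)$ and externality parameters $\mu_1\ge\mu_2$. At the parameters where Li, Chen, Niu and Huang proved the existence of a snapback repeller, every trajectory that stays in the square lands on an equilibrium. More generally, identical firms have no chaos in the square, for any externality, once $\rho$ is small enough. Unequal firms can have such chaos at every speed, and we locate it as $\rho\to0$. It requires $\mu_2=4+\frac{49}{25}(\rho\mu_1)^{-2}+o(\rho)$, and the least $\mu_1$ that permits it is asymptotic to $\sqrt{686/375}\,\rho^{-3/2}$. A snapback repeller with a homoclinic orbit in the open square first appears only when $\mu_1$ is of order $\rho^{-3}$.

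## 1 Introduction

Irregular fluctuations of output are a recurring theme in oligopoly theory, and the duopoly of Kopel [14] is one of the simplest models that produce them. Under homogeneous adaptive expectations it is the map

$$
F:\quad
\begin{cases}
x_{t+1}=(1-\rho)x_t+\rho\mu_1y_t(1-y_t),\\
y_{t+1}=(1-\rho)y_t+\rho\mu_2x_t(1-x_t),
\end{cases}
\tag{1}
$$

where $0<\rho<1$ is the adjustment speed and $\mu_1,\mu_2>0$ measure the externalities. The best responses are $\mu_1y_t(1-y_t)$ and $\mu_2x_t(1-x_t)$. They are the quantities produced if $(x_t,y_t)$ is read as a pair of beliefs [4], and the target quantities if it is read as a pair of outputs. They are nonnegative exactly when $(x_t,y_t)\in[0,1]^2$.

Much is known about this map. Agiza [1] studied stability in the symmetric case, and Bischi and Kopel [4] described basins by means of critical curves. Local bifurcations were analyzed in [12, 15, 16]. Wu et al. [20] gave a computer-assisted horseshoe, and Cánovas and Muñoz-Guillermo [10] computed the entropy of a one-dimensional reduction for homogeneous firms.

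The closest work is that of Li, Chen, Niu and Huang [17]. They showed that all equilibria lie in the unit square when $\mu_1\mu_2\ge1$. They also proved that the origin is a snapback repeller for $\rho=5/32$ and $\mu_1=\mu_2=59$, so that Marotto's theorem [18] yields chaos. However, their homoclinic orbits leave the square. This suggests a question that does not seem to have been raised: *the equilibria are feasible, but when is the chaos?*

Our first objective is to show that feasibility changes the picture. On the diagonal, the symmetric map is conjugate to the logistic map with parameter $1-\rho+\rho\mu$, so it is chaotic in the plane whenever $\mu\ge1+3/\rho$. Yet for small $\rho$ we prove that no value of $\mu$ gives chaos in the square. For unequal firms we construct chaos in the square at every speed.

Our second objective is to find, as $\rho\to0$, how unequal the firms must be. The answer is a power law with an exact constant. Snapback repellers obey a different power law and therefore miss the onset of feasible chaos.

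Several tools are borrowed. Theorem 1 uses the anti-integrable method of Aubry and Abramovici [2]. The critical regime is of Bogdanov–Takens type [6, 7], and the number $5/7$ below is the classical one. The splitting of a homoclinic loop by discretization is the theme of [11]. Ushiki [19] excluded saddle connections for entire diffeomorphisms, but $F$ is not invertible, so we prove a substitute (Lemma 8).

Section 2 treats a fixed speed. Section 3 derives necessary conditions for feasible chaos at small speeds, and Section 4 shows that they are sharp. Section 5 concludes.

## 2 Feasibility Analysis

Write $a=1-\rho$ and $f(s)=s(1-s)$.

**Definition 1.** A trajectory is *feasible* if it stays in $[0,1]^2$. The map $F$ has *feasible chaos* if it has positive topological entropy on the compact set of initial points of feasible trajectories.

An equilibrium $z_0$ is a *feasible snapback repeller* if both eigenvalues of $DF(z_0)$ exceed $1$ in modulus and there are points $z_{-1}\ne z_0,\ z_{-2},\dots$ in $(0,1)^2$ with $F(z_{-j})=z_{-j+1}$, $\det DF(z_{-j})\ne0$ and $z_{-j}\to z_0$.

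Positive entropy implies the existence of an uncountable Li–Yorke scrambled set [5]. Along a feasible trajectory,

$$
x_{t+1}\ge ax_t\ge x_t-\rho,\qquad f(y_t)\le\frac1{\rho\mu_1},\tag{2}
$$

and likewise with the firms exchanged. Thus a coordinate can rise quickly, but it can only fall slowly. Note also that the origin has no other preimage in the square, so it is never a feasible snapback repeller.

**Lemma 1.** *Let $\alpha_1,\alpha_2>\rho/(2-\rho)$ and $\rho^2\mu_1\mu_2\alpha_1\alpha_2>4$. A feasible trajectory with $|1-2x_t|\ge\alpha_1$ and $|1-2y_t|\ge\alpha_2$ for all large $t$ reaches an equilibrium in finitely many steps.*

*Proof.* Since $a(1+\alpha_i)>1-\alpha_i$, by (2) neither coordinate can pass from above $1/2$ to below $1/2$ at large times. Hence each eventually stays on one side of $1/2$. The increments $\Delta x_t=x_{t+1}-x_t$ and $\Delta y_t=y_{t+1}-y_t$ then satisfy

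$$
|\Delta x_{t+1}|\ge\rho\mu_1\alpha_2|\Delta y_t|-a|\Delta x_t|,\qquad
|\Delta y_{t+1}|\ge\rho\mu_2\alpha_1|\Delta x_t|-a|\Delta y_t|.
$$

So the bounded quantity $\sqrt{\mu_2\alpha_1}\,|\Delta x_t|+\sqrt{\mu_1\alpha_2}\,|\Delta y_t|$ grows at each step by a factor of at least $\rho\sqrt{\mu_1\mu_2\alpha_1\alpha_2}-a>1$. It must vanish. ∎

**Proposition 1.** *For $\rho=5/32$ and $\mu_1=\mu_2=59$, every feasible trajectory reaches an equilibrium in finitely many steps.*

*Proof.* Here $\rho\mu_i>9$, so (2) and $(1-2s)^2=1-4f(s)$ allow us to take $\alpha_1=\alpha_2=2/3$ in Lemma 1. ∎

The chaos found in [17] therefore relies on negative best responses. Unequal firms can avoid them.

**Theorem 1.** *Fix $\rho\in(0,1)$ and $\mu_2>0$, and put $\mu^\sharp=4+\rho^2/(1-\rho)$.*

*(a) If $4<\mu_2<\mu^\sharp$, then for all large $\mu_1$ the map $F$ has feasible chaos and two feasible snapback repellers. This holds in particular for $\mu_2=36/(9-\rho^2)$ and $\mu_1\ge36/\rho^3$.*

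*(b) If $\mu_2<4$ or $\mu_2>\mu^\sharp$, then for all large $\mu_1$ every feasible trajectory reaches an equilibrium in finitely many steps.*

*Proof.* (a) Let $d=\sqrt{1/4-1/\mu_2}$. The inequality $\mu_2<\mu^\sharp$ is equivalent to $(1+a)d<\rho/2$. Choose $0<e\le d/2$ with $(1+a)(d+e)<\rho/2$, so that $e<\rho/6$. Let $\mu_1\ge1/(2\rho de)$, so that $\mu_1>6$. The stated example is $d=\rho/6$, $e=\rho/12$.

Fix signs $s_0,s_1,\dots$ and consider the sequences $\xi$ with $|\xi_t-s_td|\le e$. For these,

$$
w_t=\frac{\rho/2+\xi_{t+1}-a\xi_t}{\rho\mu_1}\in(0,1/\mu_1).
$$

The function $g(w)=\frac12(1-\sqrt{1-4w})$ satisfies $0<g(w)<2w$ and $0<g'(w)<2$ on this interval. The points $(\frac12+\xi_t,\,1-g(w_t))$ lie in $(0,1)^2$, and they form a trajectory exactly when

$$
\xi_t=s_t\Big(d^2+\frac{g(w_{t+1})-ag(w_t)}{\rho\mu_2}\Big)^{1/2}.
$$

The fraction has modulus at most $1/(2\rho\mu_1)\le de$, so the right side is within $e$ of $s_td$. Its Lipschitz constant in the supremum norm is at most $2/(d\rho^2\mu_1)\le4e/\rho<2/3$. Hence there is a unique solution. It depends continuously on the signs in the product topology, because each equation involves only three consecutive terms. These solutions form an invariant set on which $F$ is conjugate to the full one-sided shift on two symbols.

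On this set the eigenvalues of $DF$ are $a\pm\sqrt q$, where $q=\rho^2\mu_1\mu_2(1-2x)(1-2y)$ and $|q|\ge2\rho^2\mu_1d>6$. Both exceed $1$ in modulus. The constant sign sequences give two equilibria, and the sequences that differ from a constant one in a single place give their homoclinic orbits.

(b) By (2), $y_t$ is within $O(1/\mu_1)$ of $\{0,1\}$, and it eventually stays near one value $j\in\{0,1\}$. The second equation of (1) then gives $(1-2x_t)^2=1-4j/\mu_2+O(1/\mu_1)$. This is impossible if $j=1$ and $\mu_2<4$. In the other cases $1-4j/\mu_2>\rho^2/(2-\rho)^2$, and Lemma 1 applies. ∎

## 3 Obstructions to Feasible Chaos

We now let $\rho\to0$, with no bound on $\mu_1$ or $\mu_2$. We argue along sequences of parameters, suppress the index, and pass to subsequences freely. Sets converge in the Hausdorff metric, and a prime on a coordinate denotes its next value.

### 3.1 Preliminaries

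A *core* of a map $T$ is a compact set $S=T(S)$ of positive entropy that contains a two-sided trajectory accumulating on all of $S$ in both time directions. Feasible chaos gives a core in the square, namely the support of an ergodic measure of positive entropy.

A feasible snapback repeller $z_0$ gives a core in the square on which $F$ is *not injective*. To see this, take a small ball around $z_0$ in an adapted norm. For large $N$, the branches of $F^{-N}$ along the constant orbit and along the homoclinic orbit contract this ball into disjoint subsets of itself. The forward images of the resulting Cantor set form a core containing $z_0$ and $z_{-1}$.

The following consequence of (2) will be used twice.

> **(D)** If a coordinate takes values below $\ell$ and above $\ell'>\ell$ on a core in the square, then some trajectory in the core keeps this coordinate in $[\ell,\ell']$ for at least $(\ell'-\ell)/\rho-1$ consecutive steps.

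Indeed, the dense trajectory must descend across the interval.

**Lemma 2** (Benaïm and Hirsch [3]). *Let $K$ be a compact internally chain recurrent set of a planar flow with isolated equilibria. Every point of $K$ is an equilibrium, is periodic, or lies on a finite cycle of equilibria and connecting orbits in $K$.*

**Lemma 3.** *Let $T$ map a set $Z\subset\mathbb R^2$ onto itself, with the first coordinate bounded on $Z$, and let $k_0>0$. For two points of $Z$, let $d$ be their difference, $d'$ the difference of their images, and $\|d\|=\max(|d_1|,|d_2|)$. Suppose that for each pair there are $k\in[k_0,1/2]$ and $l\ge0$ with*

$$
|d_1'-(1-k)d_1|\le\tfrac k3\|d\|,\qquad |d_2'-(1+l)d_2|\le\tfrac k3\|d\|.
$$

*Then the second coordinate is injective on $Z$, and $T$ is strictly increasing with respect to it.*

*Proof.* If $|d_1|<|d_2|$, then $|d_1'|<|d_2'|$, and $d_2'$ has the sign of $d_2$. If $|d_1|\ge|d_2|$, then $|d_1'|\le(1-2k_0/3)|d_1|$. So the successive preimages of a distinct pair of the second kind are again of the second kind, with $|d_1|\to\infty$. Hence no such pair exists. ∎

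Monotone maps of compact subsets of the line have zero entropy, as do homeomorphisms of the circle.

**Lemma 4.** *Let $T=\mathrm{id}+\omega Y$, where $\omega\to0^+$ and the quadratic vector fields $Y$ converge to $Y_\infty$. Suppose that cores $S$ of $T$ converge to a compact set $S_\infty$. Then:*

*(i) $S_\infty$ is connected, invariant and internally chain recurrent for the flow of $Y_\infty$;*

*(ii) $S_\infty$ is not a single zero of $Y_\infty$ at which $DY_\infty$ has an eigenvalue with negative real part;*

*(iii) $Y_\infty$ cannot have both finitely many zeros and negative divergence everywhere.*

*Proof.* (i) Trajectories of $T$ are Euler polygons, so they converge to flow lines on bounded time intervals. This gives invariance in both directions. The dense trajectory has steps of size $O(\omega)$, which gives connectedness. Cutting it into pieces of duration between $\tau$ and $2\tau$, for any $\tau>0$, gives the required chains.

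(ii) Let $A$ be the derivative of $Y_\infty$ at the zero. Differences of points of $S$ satisfy $d'=(I+\omega A+o(\omega))d$. If both eigenvalues have negative real part, then $T$ contracts $S$ in a suitable norm, so $S$ is a point. Otherwise the eigenvalues are $\lambda_1<0\le\lambda_2$, and Lemma 3 applies in eigencoordinates with $k=-\omega\lambda_1$ and $l=\omega\lambda_2$. In both cases the entropy is zero.

(iii) By Bendixson's criterion there are no periodic orbits and no cycles of connecting orbits. By (i) and Lemma 2, $S_\infty$ is a single zero. The trace there is negative, contrary to (ii). ∎

### 3.2 Rescaling

Let $\mu_1>2$, let $y^\circ$ be one of the two roots of $\mu_1f(y^\circ)=1/2$, and let $L>0$. Define

$$
p=1-2y^\circ,\quad \sigma=-\operatorname{sgn}p,\quad C=\frac14-\frac{y^\circ}{\mu_2},\quad \omega=\rho\sqrt{\mu_1\mu_2|p|L},\quad \delta=\frac\rho\omega .
$$

The substitution

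$$
x=\frac12+\sigma Lu,\qquad y=y^\circ-\frac{L\omega}{\rho\mu_1|p|}\,v\tag{3}
$$

turns $F$ exactly into

$$
T(z)=z+\omega\,(X(z)-\delta z),\qquad z=(u,v),\qquad X=(v+\beta v^2,\ u^2-c).\tag{4}
$$

Here $c=C/L^2$ and $\beta=L\omega/(\rho\mu_1p|p|)$, so that

$$
\beta^2=\frac{\mu_2L^3}{\mu_1|p|^3},\qquad \beta v=-\frac{y-y^\circ}{p}.\tag{5}
$$

For $\beta=0$ and $c=1$, the field $X$ has a center $(-1,0)$, a saddle $(1,0)$ and a homoclinic loop

$$
\Gamma:\quad v^2=\tfrac23(1-u)^2(u+2),\qquad -2\le u\le1.
$$

Its bounded orbits fill $\Gamma$ and the open disc $\mathcal D$ inside $\Gamma$. On $\Gamma$ we have $\max|v|=\sqrt{8/3}$.

**Proposition 2.** *Let $\rho\to0$ and $\mu_1\ge\mu_2$, and let $S\subset[0,1]^2$ be cores of $F$. Then $\mu_1\to\infty$. Along a subsequence, $y^\circ$ and $L$ can be chosen so that one of the following holds.*

*(I) $L=O(\rho)$, $C=O(\rho^2)$, and $\omega$ is bounded away from zero.*

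*(II) $c=1$, $\omega\to0$, $\delta\to0$, $\beta\to\beta_\infty\in\mathbb R$, and $S\to S_\infty$ in the coordinates $(u,v)$. Moreover, either $S_\infty=\{(-1,0)\}$, or $\beta_\infty=0$ and $S_\infty\subset\mathcal D$, or $\beta_\infty=0$ and $\Gamma\subset S_\infty\subset\overline{\mathcal D}$.*

*Proof.* **Step 1: position of the core.** The map $F$ is the Euler scheme with step $\rho$ for the field $(\mu_1f(y)-x,\ \mu_2f(x)-y)$. This field has divergence $-2$ and finitely many zeros, also when some $\mu_i=0$. Lemma 4(iii) therefore gives $\mu_1\to\infty$.

If $y$ stays in a fixed interval $[\ell,\ell']\subset(0,1)$ for $N$ steps, then $x$ reaches at least $(1-a^N)\mu_1\min_{[\ell,\ell']}f$. This tends to infinity if $N\rho$ is bounded away from zero. By (D), the range of $y$ on $S$ shrinks to a point, and the same bound forces this point to be $0$ or $1$. Take for $y^\circ$ the root near it. Then $|p|\to1$, and $\beta v\to0$ uniformly on $S$.

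Every point of $S$ has a past in $S$, so (1) gives $\max_Sx\le\mu_1\max_Sy\le\mu_1\mu_2\max_Sx$. Hence $\mu_1\mu_2\ge1$. Put

$$
L=\max\Big\{\max_S\big|x-\tfrac12\big|,\ \frac1{\mu_1\mu_2|p|}\Big\}.
$$

Then $L$ and $\beta$ are bounded, $\delta\le1$, and $|u|\le1$ on $S$. If $\delta<1$, then $\max_S|u|=1$.

**Step 2: bounds.** Summing over the past gives $\delta v_t=\rho\sum_{j\ge0}a^j(u_{t-1-j}^2-c)$. Thus $\delta v+c\in[0,1]$ and $|v'-v|\le\omega$ on $S$.

Suppose that $|v_0|>7$, and let $N=\lceil1/\omega\rceil$. For $0\le j<N$, the $v_j$ have one sign and exceed $6$ in modulus. As $|\beta v|\le1/2$, we obtain $|u_N-u_0|>2N\omega\ge2$, which is impossible. Hence $|v|\le7$ on $S$ and $|c|\le8$. We may assume that $S,\beta,c,\delta$ converge, and that $\omega\to\omega_\infty\in[0,\infty]$.

If $\delta_\infty>0$, then $\omega\to0$. The limit of $X-\delta z$ has negative divergence and finitely many zeros, contrary to Lemma 4(iii). So $\delta\to0$ and $\max_S|u|=1$.

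**Step 3: the case $\omega_\infty>0$.** If $L=O(\rho)$, we have (I). Suppose instead that $\rho/L\to0$.

We claim that the range of $u$ on $S$ shrinks to a point. If not, choose an interior level $\ell$ of its limiting convex hull with $\ell^2\ne c_\infty$. Applying (D) to an $x$-interval of length $4\rho$ gives three consecutive values $u=\ell+o(1)$. The first equation of (4) gives two consecutive values $v=o(1)$. The second then gives $\ell^2=c_\infty$, a contradiction.

Thus $u\to u_*=\pm1$ uniformly, and differences of points of $S$ satisfy

$$
d_u'=ad_u+\omega(1+o(1))d_v,\qquad d_v'=ad_v+2\omega(u_*+o(1))d_u.
$$

If $u_*=-1$, the modulus of $\sqrt2d_u+id_v$ grows by a factor of at least $\sqrt{a^2+2\omega^2}-o(\omega)>1$. Such an expansion of all distances is impossible in $S$.

If $u_*=1$, put $d_\pm=\sqrt2d_u\pm d_v$. Then

$$
d_\pm'=(a\pm\sqrt2\omega)d_\pm+o(\omega)\max(|d_+|,|d_-|).
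$$

For $\omega_\infty=\infty$, all distances again expand. For $\omega_\infty<\infty$, the cone $|d_+|\ge|d_-|$ is invariant and expanded, so every distinct pair has $|d_+|<|d_-|$. Hence $\sqrt2u-v$ is injective on $S$, and $d_-'=(1-\sqrt2\omega_\infty+o(1))d_-$. So $T|_S$ is a contraction or a monotone map, and its entropy is zero. This is a contradiction.

**Step 4: the case $\omega_\infty=0$.** By Lemma 4(i), $S_\infty$ is connected and invariant under the limit of $X$. Since $\beta_\infty v=0$ on it, its orbits are bounded solutions of $\ddot u=u^2-c_\infty$. One of them reaches $|u|=1$, so $c_\infty>0$.

Now replace $L$ by $\sqrt C$. This makes $c=1$ and changes the other rescaled quantities by factors with positive limits. Then $S_\infty\subset\overline{\mathcal D}$, and $S_\infty\ne\{(1,0)\}$ by Lemma 4(ii).

If $\beta_\infty\ne0$, then $v=0$ on $S_\infty$, so $S_\infty$ is the center. If $\beta_\infty=0$ and $S_\infty$ meets $\Gamma$, then $S_\infty$ contains either a regular point of $\Gamma$ or, by connectedness, points of $\mathcal D$ arbitrarily near the saddle. In both cases invariance gives $\Gamma\subset S_\infty$. ∎

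### 3.3 Energy balance

In case (II) we have $X=(H_v,-H_u)$, where

$$
H=\tfrac13(u+1)^2(2-u)+\tfrac12v^2+\tfrac13\beta v^3.
$$

Put $\varepsilon=\omega+\delta$, and assume that $\omega/\varepsilon\to\theta\in[0,1]$. Taylor's formula gives, on bounded sets,

$$
H\circ T-H=\omega\varepsilon\,(G+o(1)),\qquad G=\tfrac\theta2D^2H(X,X)-(1-\theta)\,z\cdot\nabla H.\tag{6}
$$

Let $A(h)$ be the area inside the oval $H=h$ around the center. Let $m(h)$ be the mean of $\frac12H_{uu}H_{vv}=-u(1+2\beta v)$ over that region. Since $D^2H(X,X)=\nabla H\cdot(H_{vv}H_u,\,H_{uu}H_v)$, the divergence theorem gives

$$
\oint_{H=h}G\,dt=2A(h)\,\big(\theta m(h)-1+\theta\big).\tag{7}
$$

This remains true if $z$ is replaced in $G$ by $z$ minus a constant vector.

The case $\beta=0$ of the next lemma is due to Bogdanov [6]. We include a short proof.

**Lemma 5.** *The function $m$ is smooth near $0$, and $m'(0)=-\frac18-\beta^2$. If $\beta=0$, then $m'<0$ on $[0,4/3)$ and $m(4/3)=5/7$.*

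*Proof.* Put $s=u+1$. In the coordinate

$$
\zeta=s\sqrt{1-s/3}+iv\sqrt{1/2+\beta v/3}\tag{8}
$$

we have $H=|\zeta|^2$, which gives smoothness.

Denote means by brackets. From $\langle H_u\rangle=\langle H_v\rangle=0$ we get $\langle s\rangle=\langle s^2\rangle/2$ and $\langle v\rangle=-\beta\langle v^2\rangle$. Up to $o(h)$, we have $\langle s^2\rangle=h/4$, $\langle v^2\rangle=h/2$ and $\langle sv\rangle=0$. This yields $m'(0)$.

Let $\beta=0$ and $w=\operatorname{Re}\zeta$. By Lagrange inversion, the coefficient of $w^n$ in $s^k\,ds/dw$ equals that of $s^{n-k}$ in $(1-s/3)^{-(n+1)/2}$. These series converge for $w^2<4/3$, by Pringsheim's theorem. Integrating over the ellipse $w^2+v^2/2\le h$ gives

$$
\langle s\rangle=\frac{\sum_{j\ge0}\alpha_jr_jh^j}{\sum_{j\ge0}\alpha_jh^j},\qquad \alpha_j>0,\qquad r_j=\frac{12j}{6j-1}.
$$

The derivative has the sign of $\sum_{j\ge1}j\alpha_j(r_j-\langle s\rangle)h^{j-1}$. This is positive, because $\langle s\rangle<2<r_j$ for $j\ge1$. Hence $m=1-\langle s\rangle$ has negative derivative. Finally, the mean of $u$ on $[-2,1]$ with weight $(1-u)\sqrt{u+2}$ is $-5/7$. ∎

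**Lemma 6.** *In case (II), $\beta_\infty=0$ and $\Gamma\subset S_\infty$.*

*Proof.* Suppose not. Then $S_\infty$ lies inside an oval around the center such that the limiting function $m$ satisfies $m'<0$ up to that oval. We work on a slightly larger disc, which may shrink finitely often. Estimates $O(\cdot)$ for maps hold in every $C^k$ norm.

**Normal form.** In the coordinate (8), $X=ib(\zeta)\zeta$, with $b$ smooth, real and nowhere zero. Let $1/\Omega$ be the mean of $1/b$ over circles. Put $z=\zeta e^{i\chi(\zeta)}$, where

$$
\chi(\zeta)=\frac1{2\pi}\int_0^{2\pi}t\,(\Omega/b-1)(e^{it}\zeta)\,dt.
$$

Then $H=|z|^2$ and $X=i\Omega(|z|^2)z$. After a translation of size $O(\varepsilon)$, we have $T(0)=0$ and $T=\mathrm{id}+\omega X+O(\omega\varepsilon)$.

For a map $W$, let $R_tW(z)=e^{-it}W(e^{it}z)$, and let $[W]$ be its mean over $t$. Suppose that $T-[T]=\omega W$ with $W=O(\varepsilon^j)$ and $j\ge1$. Conjugation by $\mathrm{id}+\psi$, where $\psi=O(\varepsilon^j)$ and $\psi(0)=0$, adds to $T$ the term

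$$
\omega(D\psi\,X-DX\,\psi)+O(\omega\varepsilon^{j+1})=\omega(\Omega\mathcal L-\mathcal N)\psi+O(\omega\varepsilon^{j+1}).
$$

Here $\mathcal L$ is the generator of $R_t$, and $\mathcal N\psi=2i\Omega'z\operatorname{Re}(\bar z\psi)$.

On maps of mean zero, $\mathcal L$ has the inverse $\frac1{2\pi}\int_0^{2\pi}tR_t\,dt$. The operator $\mathcal N$ commutes with $\Omega\mathcal L$, and $\mathcal N^2=0$. So we can solve $(\Omega\mathcal L-\mathcal N)\psi=-W$. Two such steps give $T-[T]=O(\omega\varepsilon^3)$.

Next we remove the term in $\bar z$ and the three quadratic terms of $T$ at $0$. Their coefficients are $O(\omega\varepsilon^3)$. The multiplier at $0$ is $1+i\omega\Omega(0)+O(\omega\varepsilon)$, so the relevant divisors are comparable to $\omega$. The changes of variables are therefore $\mathrm{id}+O(\varepsilon^3)$, and they preserve the last estimate.

By Whitney's theorem that smooth even functions are smooth functions of the square, $[T]=zg(|z|^2)$ with $g=1+i\omega\Omega+O(\omega\varepsilon)$. The remainder $T-[T]$ is $O(\omega\varepsilon^3)$ and has zero $2$-jet at $0$. Writing $z=e^{s+i\varphi}$ and $r=|z|$, we obtain

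$$
s'=s+\omega\varepsilon\,\gamma(r^2)+E_1,\qquad \varphi'=\varphi+\arg g(r^2)+E_2.\tag{9}
$$

Here $\gamma=O(1)$ and $\arg g=O(\omega)$. The $E_i$ and their first derivatives in $(s,\varphi)$ are bounded by a constant times $\omega\varepsilon^3r^2$. We may assume that $\gamma\to\gamma_\infty$ in $C^1$.

**Radial drift.** In the final coordinate, $|z|^2=H+\varepsilon K$ with $K=O(1)$. Comparing (6) with (9) gives $2H\gamma(H)=G+XK+o(1)$. Integrate over the oval $H=h$, whose period is $\Pi(h)$. The term $XK$ drops out, and (7) yields

$$
\gamma_\infty(h)=\frac{A(h)}{h\,\Pi(h)}\,\big(\theta m(h)-1+\theta\big).
$$

The first factor is smooth and positive, including at $h=0$. Thus $\gamma_\infty$ has at most one zero, and its derivative there is negative.

A circle on which $\gamma_\infty\ne0$ can be crossed in only one direction. Near such a circle, $r$ is strictly monotone along trajectories. The dense trajectory of $S$ therefore forces $r^2$ to converge uniformly on $S$ to a zero $h_0$ of $\gamma_\infty$.

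Also $0\notin S$. This needs proof only if $h_0=0$. For fixed parameters and small $r>0$, the difference $s'-s$ has the strict sign of $\gamma(0)$, and it is negative if $\gamma(0)=0$. Sufficiently small circles can thus be crossed in only one direction, so a core cannot contain $0$.

**Zero entropy.** Lift a fixed small neighborhood of $r^2=h_0$, with $0$ removed, to the plane with coordinates $(s,\varepsilon^{3/2}\varphi)$. The lift is convex. By (9), the derivative of $T$ there is

$$
\operatorname{diag}(1-k,\,1)+O(\varepsilon^{1/2}k),\qquad k=-2\omega\varepsilon r^2\gamma'(r^2)>0.
$$

Averaging along segments verifies the hypothesis of Lemma 3 for the lift of $S$. Hence the angle is injective on $S$, and $T$ preserves its cyclic order. So $T|_S$ is conjugate to a restriction of a circle homeomorphism, which is a contradiction. ∎

It remains to study trajectories near $\Gamma$. Assume that $c=1$ and $\omega,\delta,\beta\to0$. Let $z_*=(u_*,v_*)$ be the fixed point of $T$ near $(1,0)$, and let $H_*$ be the Hamiltonian of $X-X(z_*)$ with $H_*(z_*)=0$. Since

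$$
T(z)=z+\omega(X(z)-X(z_*))-\rho(z-z_*),
$$

formula (6) holds for $H_*$, with $z-z_*$ in place of $z$ in $G$. In addition, $H_*\circ T-H_*=O(\omega\varepsilon|z-z_*|^2)$.

In a disc $B_r$ of small fixed radius $r$ around $z_*$, the product $(u-u_*)(v-v_*)$ increases at each step by at least $\frac\omega2|z-z_*|^2$. Therefore any stay in $B_r$, however long, changes $H_*$ by $O(\varepsilon r^2)$. Outside $B_r$, the increments along $\Gamma$ form a Riemann sum. By (7), one circuit along $\Gamma$, including a passage through $B_r$ or the two tails tending to $z_*$, changes $H_*$ by

$$
\varepsilon\,(\mathcal M+O(r^2)+o(1)),\qquad \mathcal M=2A(4/3)\big(\tfrac57\theta-1+\theta\big).\tag{10}
$$

Note that $\mathcal M=0$ exactly when $\rho/\omega^2\to5/7$.

**Lemma 7.** *In case (II), $\rho/\omega^2\to5/7$.*

*Proof.* Let $P=(-2,0)$ and $\Sigma=\{u<-3/2,\ |v|\le2\omega\}$. Near $P$, the coordinate $v$ advances by about $3\omega$ per step, so every passage along $\Gamma$ past $P$ meets $\Sigma$.

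Among the visits of the dense trajectory to $\Sigma$, choose one at which $H_*$ is within $\varepsilon^2$ of its supremum over these visits. Since $\Gamma\subset S_\infty\subset\overline{\mathcal D}$, this point tends to $P$.

Its future follows $\Gamma$ into $B_r$, and it later leaves $B_r$ by density. At the exit it is close to $S_\infty$ and has $H_*=o(1)$, so it is close to the outgoing part of $\Gamma$. It then follows $\Gamma$ back to $\Sigma$. The choice of the point and (10) give $\mathcal M\le O(r^2)$, hence $\mathcal M\le0$. The same argument applied to its past gives $\mathcal M\ge0$. ∎

### 3.4 Necessary conditions

Put $\kappa=\sqrt{686/375}\approx1.3525$.

**Theorem 2.** *For every $\eta>0$ there is $\rho_0>0$ with the following property. If $\rho<\rho_0$, $\mu_1\ge\mu_2$ and $F$ has feasible chaos, then $\mu_1>(\kappa-\eta)\rho^{-3/2}$ and*

$$
\Big|\mu_2-4-\frac{49}{25\rho^2\mu_1^2}\Big|<\eta\rho.\tag{11}
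$$

*Moreover, there is $c_0>0$ such that, for all small $\rho$ and $\mu_1\ge\mu_2$, a feasible snapback repeller requires $\mu_1\ge c_0\rho^{-3}$.*

*Proof.* Take a sequence of counterexamples with $\rho\to0$, and apply Proposition 2.

In case (II), feasibility gives $x'-x\ge-\rho x$, that is,

$$
\sigma L\omega\,(v+\beta v^2-\delta u)\ge-\rho x.\tag{12}
$$

By Lemma 6, $S$ contains points with $\sigma v\to-\sqrt{8/3}$. Since $\delta\to0$, (12) first gives $L\to0$, and hence $x\to1/2$ on $S$. Applying (12) again and using Lemma 7, we obtain

$$
L^2\le(1+o(1))\,\frac3{32}\,\frac{\rho^2}{\omega^2}=\Big(\frac{15}{224}+o(1)\Big)\rho.\tag{13}
$$

In both cases (I) and (II), we now have $C\to0$ and $\mu_1\mu_2=\omega^2/(\rho^2|p|L)\to\infty$. The smaller root $y^\circ\le1/\mu_1$ would give $C\to1/4$. So $y^\circ$ is the larger root, and

$$
\mu_2=\frac{4y^\circ}{1-4C}=4+(16+o(1))C+O(1/\mu_1).\tag{14}
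$$

In case (I), it follows that $\rho^3\mu_1$ is bounded away from zero and that $\mu_2=4+O(\rho^2)$. Both asserted inequalities hold.

In case (II), Lemma 7 and the definition of $\omega$ give $\rho\mu_1L\to7/20$. By (13),

$$
\liminf\rho^3\mu_1^2\ge\frac{49}{400}\cdot\frac{224}{15}=\frac{686}{375}.
$$

Then (14), with $C=L^2$, gives (11). This contradiction proves the first assertion.

For the second, suppose that feasible snapback repellers exist along a sequence with $\rho\to0$ and $\rho^3\mu_1\to0$. Case (I) is excluded by the bound just obtained. In case (II), $T$ is $C^1$-close to the identity on a fixed large disc, so it is injective on every core under consideration. But a snapback repeller provides a core on which it is not injective. ∎

## 4 Homoclinic Orbits and Chaos

### 4.1 Can the loop survive?

The balance $\rho/\omega^2\approx5/7$ forces the invariant manifolds of the saddle to meet. To obtain chaos, we must rule out that they coincide. The obstruction turns out to be the trace of $DF$, which equals $2-2\rho$ everywhere.

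**Lemma 8.** *Let $z_*$ be a fixed point of $F$ with eigenvalues $0<\lambda_s<1<\lambda_u$. No iterate of a nontrivial arc of its local unstable manifold lies in its local stable manifold.*

*Proof.* Regard $F$ as a map of $\mathbb C^2$. Its quadratic part vanishes only at $0$, so its fibers are finite. By Poincaré's theorem, the unstable manifold has a nonconstant entire parametrization $U:\mathbb C\to\mathbb C^2$ with $U(0)=z_*$ and $U(\lambda_ut)=F(U(t))$.

Consider the set of all irreducible germs of analytic curves at points of $\mathbb C^2$. Injective local parametrizations make it a one-dimensional complex manifold. It is Hausdorff, because distinct irreducible germs at a point meet only at that point. Every nonconstant holomorphic map from a connected Riemann surface to $\mathbb C^2$ lifts to this manifold, by taking image germs.

Let $\mathcal R$ be the component containing the unstable germ at $z_*$, and let $\iota:\mathcal R\to\mathbb C^2$ send a germ to its base point. Lifting $F\circ\iota$ gives a holomorphic map $g:\mathcal R\to\mathcal R$ with $\iota\circ g=F\circ\iota$. Its fibers are finite, because the preimage of a curve germ under $F$ consists of finitely many irreducible germs.

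Suppose that the lemma fails. By the identity theorem, some image germ of $U$ is a germ of the complex local stable manifold. Then $\mathcal R$ also contains the stable germ at $z_*$. So $g$ has two fixed points, with multipliers $\lambda_u$ and $\lambda_s$.

The surface $\mathcal R$ is not compact, since $\iota$ is nonconstant. It is not hyperbolic, since $U$ lifts to it. Thus $\mathcal R$ is $\mathbb C$ or $\mathbb C^*$. By Picard's theorem, $g$ is a polynomial in the first case and a monomial in the second. All fixed points of a monomial on $\mathbb C^*$ have the same multiplier. Hence $\mathcal R=\mathbb C$, and $g$ is a polynomial of degree $D\ge2$.

Let $M(r)=\max_{|t|\le r}\|\iota(t)\|$. There are constants $b,B>0$ such that, for large $r$, the image under $g$ of the disc of radius $r$ contains the disc of radius $br^D$, and consequently

$$
M(br^D)\le B\,M(r)^2.
$$

Along $r_{j+1}=br_j^D$ with $r_0$ large, $\log r_j$ grows like $D^j$, whereas $\log M(r_j)=O(2^j)$. If $D\ge3$, Cauchy's estimates make $\iota$ constant. Therefore $D=2$.

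The multipliers of the two fixed points of a quadratic polynomial add up to $2$. But $\lambda_u+\lambda_s=2-2\rho$, a contradiction. ∎

### 4.2 Horseshoes and the thresholds

**Theorem 3.** *For every $\eta>0$ there is $\rho_0>0$ with the following property. If $\rho<\rho_0$ and $\mu_1\ge(\kappa+\eta)\rho^{-3/2}$, then $F$ has feasible chaos for all $\mu_2$ in some nonempty open interval on which (11) holds.*

*Proof.* Consider any sequence of such pairs $(\rho,\mu_1)$ with $\rho\to0$. It suffices to prove the conclusion for all its late terms.

Take the larger root $y^\circ$, and put $\mu_2=4y^\circ/(1-4L^2)$ for $0<L<1/2$. Then $c=1$ and $\sigma=1$. As $L$ runs through this interval, $\omega$ increases from $0$ to $\infty$. We may therefore use $\lambda=\rho/\omega^2$ as the parameter, restricted to a small fixed closed interval $J$ centered at $5/7$. Uniformly on $J$,

$$
L=\frac{1+o(1)}{4\lambda\rho\mu_1}\to0,\qquad \omega,\delta,\beta\to0,\qquad \frac{\rho}{2L\omega}=(2+o(1))\,\lambda^{3/2}\rho^{3/2}\mu_1 .
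$$

By (14), inequality (11) holds if $J$ is small enough.

A point with $0<x<1$ lies in the open square exactly when (12) is strict, since this says that $f(y)>0$. Now $2(5/7)^{3/2}\kappa=\sqrt{8/3}$. Hence, for small $J$, a fixed neighborhood of $\Gamma$ lies in the open square. The map $T$ is a diffeomorphism on that neighborhood.

**A crossing.** The iterate $T^{\lfloor\rho^{-1/2}\rfloor}$ converges in $C^1$ near $\overline{\mathcal D}$ to the time-$\lambda^{-1/2}$ map of the limiting flow. Compact parts of invariant manifolds depend continuously on the map in the $C^1$ topology. So the unstable and stable branches of $z_*$ follow $\Gamma$ up to and beyond $P=(-2,0)$. Near $P$ they are graphs

$$
u=U^u_\lambda(v),\qquad u=U^s_\lambda(v),\qquad |v|\le1,
$$

analytic in $v$ and continuous in $(\lambda,v)$. Put $\Delta_\lambda=U^u_\lambda-U^s_\lambda$.

Sum the increments of $H_*$ over the past of $(U^u_\lambda(0),0)$ and over the future of $(U^s_\lambda(0),0)$. By (10),

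$$
H_*(U^u_\lambda(0),0)-H_*(U^s_\lambda(0),0)=\varepsilon\,(\mathcal M+o(1)),
$$

where $\theta=1/(1+\lambda)$, so that $\mathcal M$ has the sign of $5/7-\lambda$. Since $H_*$ is strictly monotone in $u$ near $P$, the number $\Delta_\lambda(0)$ has opposite signs at the two ends of $J$.

The sets $\{\lambda:\max\Delta_\lambda>0\}$ and $\{\lambda:\min\Delta_\lambda<0\}$ are therefore nonempty and open in $J$. They cover $J$, because $\Delta_\lambda\not\equiv0$ by Lemma 8. So they share an open interval. For $\lambda$ in this interval, the analytic function $\Delta_\lambda$ changes sign at an isolated zero.

**A feasible horseshoe.** Such a crossing gives positive entropy [9]. We recall the argument in order to keep track of feasibility.

Choose a small Hartman–Grobman chart $[-1,1]^2$ at $z_*$, in which $T(\xi_1,\xi_2)=(\lambda_s\xi_1,\lambda_u\xi_2)$. There are a closed interval $I\subset(0,1)$ and an integer $n$ such that $T^n(\{0\}\times I)$ lies in the interior of the chart, with its ends on opposite sides of $\xi_2=0$. The intermediate images stay near $\Gamma$. For small $e>0$, the same holds for $R_1=[-e,e]\times I$, with its two horizontal edges in place of the ends.

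For large $N$, put

$$
R=[-e,e]\times[-1,1],\qquad R_0=[-e,e]\times[-\lambda_u^{-N},\lambda_u^{-N}].
$$

Every path joining the horizontal edges of $R$ within $R$ contains a subpath in $R_0$ and a subpath in $R_1$ that $T^N$ maps to paths of the same kind. For $R_1$, choose the subpath whose $n$th image crosses the strip $|\xi_2|\le\lambda_u^{n-N}$ within that strip. All intermediate images lie in the unit square.

By compactness, every itinerary through the disjoint sets $R_0$ and $R_1$ is realized under $T^N$ by a feasible trajectory. The entropy is thus at least $(\log2)/N$. ∎

Let $\mu_{\mathrm{ch}}(\rho)$ be the infimum of $\max(\mu_1,\mu_2)$ over all parameters with feasible chaos at speed $\rho$. Define $\mu_{\mathrm{sb}}(\rho)$ in the same way for feasible snapback repellers.

**Theorem 4.** *Both thresholds are finite for every $\rho\in(0,1)$, and*

$$
\lim_{\rho\to0}\rho^{3/2}\mu_{\mathrm{ch}}(\rho)=\sqrt{\frac{686}{375}}.
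$$

*For all sufficiently small $\rho$, we have $c_0\le\rho^3\mu_{\mathrm{sb}}(\rho)\le36$, and the symmetric model $\mu_1=\mu_2=\mu$ has no feasible chaos for any $\mu>0$.*

*Proof.* Exchanging the firms if necessary, assume that $\mu_1\ge\mu_2$. Finiteness and the bound $36$ follow from Theorem 1(a). The limit and the bound $c_0$ follow from Theorems 2 and 3. For small $\rho$, the conditions of Theorem 2 force $\mu_2<5<\mu_1$, which excludes the symmetric model. ∎

**Remark 1.** Theorems 2 and 3 describe the whole rescaled parameter set. In the coordinates $\big(\rho^{-3}\mu_1^{-2},\ (\mu_2-4)/\rho\big)$, the set of parameters $\mu_1\ge\mu_2$ with feasible chaos converges, as $\rho\to0$, to the segment joining $(0,0)$ and $(375/686,\ 15/14)$. The parameters with a feasible snapback repeller collapse to the endpoint $(0,0)$.

## 5 Concluding Remarks

We asked when the chaos of Kopel's model is compatible with nonnegative best responses, given a common adjustment speed. For the snapback example of [17] it is not (Proposition 1). For sufficiently slow identical firms it never is (Theorem 4). No speed is slow enough to exclude it for all unequal firms (Theorem 1).

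As $\rho\to0$, feasible chaos requires one externality close to $4$ and the other at least $(\kappa+o(1))\rho^{-3/2}$, and this constant is optimal (Theorems 2 and 3). Feasible snapback repellers appear only at the order $\rho^{-3}$. In between, a search for feasible snapback repellers of any order finds nothing, although feasible horseshoes exist.

The results have limits. The constants $\rho_0$ and $c_0$ are not computed, and unequal speeds are not treated. Our chaotic sets are horseshoes, and we do not claim that they attract typical trajectories. Finally, the nonexistence results use the nonnegativity of best responses. They do not hold under the weaker requirement $x_t,y_t\ge0$, which the chaotic trajectories on the diagonal satisfy.
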